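# Fixed Customer Sequences with Time Windows and Piecewise-Linear Charging: A Polynomial Dynamic Program under the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Routing algorithms for electric delivery vehicles must repeatedly decide whether a given customer sequence can be served within its time windows. Schaudt, Clausen, and Klein solved this problem in time $O(Sd^2)$ for $S$ customers and $d$ depots. They assume one linear charging rate, consumption equal to travel time, and a depot visit between any two customers. We remove these three assumptions. Each depot may have its own piecewise-linear charging curve, and travel times and energies need only be nonnegative and satisfy the triangle inequality separately. If the curves have $K$ pieces in total, our dynamic program solves the problem exactly with $O(SK^2\log(SK))$ arithmetic operations. For linear charging at different rates, this is within a logarithmic factor of the earlier bound. We also prove that feasibility can be decided in polynomial time when distances satisfy the triangle inequality and the vehicle may switch freely among finitely many speed levels. Without either triangle inequality, the problem is NP-hard.

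**Keywords:** Dynamic Program, Fixed Route Vehicle Charging Problem, Time Windows, Nonlinear Charging, Speed Optimization, Delivery Robots

## 1 Introduction

Small electric vehicles spend a considerable part of their working day at chargers. The order of the customers therefore does not determine a tour. One must also choose the depots to visit and the amount of energy to take on at each. Time windows couple these choices: a deadline can cut a fast recharge short, while a late window can make a slow recharge free.

Schaudt, Clausen, and Klein [12, Theorem 1 and Claim 13] showed that these choices can be made in time $O(Sd^2)$ for delivery robots of unit capacity. Their dynamic program stores a time-battery curve at each customer. All depots charge at the same constant rate, so one label per depot suffices and the curve has at most $d$ elements. As open directions, they name the general electric vehicle routing problem, more realistic charging and consumption, and speed levels.

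We address all three directions for a fixed customer sequence. The difficulty is that different charging rates make many arrivals at a depot incomparable, and there are exponentially many depot paths. We show that a solution can be divided at tight battery or time constraints into parts with at most one recharge each. Under the triangle inequality, this leaves $O(SK)$ states from which a recharge has to be considered. Search trees then process all of these states together. The resulting running time is $O(SK^2\log(SK))$ (Theorem 1). The same decomposition gives a polynomial algorithm for freely switchable speed levels (Theorem 2).

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 presents the dynamic program. Section 5 treats speed levels and lower bounds, and Section 6 concludes. The proofs are in the appendices.

## 2 Literature Review

Two lines of research are relevant: charging along fixed routes, and shortest paths with refueling.

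Montoya et al. [8] study the fixed route vehicle charging problem with piecewise-linear charging. Froger et al. [4] give an exact labeling algorithm, which Kullman et al. [6] make available as software. Roberti and Wen [11] consider time windows, and Deschênes et al. [2] add speed decisions. Liang et al. [7] and Nafstad et al. [9] handle station-dependent nonlinear charging within branch-price-and-cut. We are not aware of a polynomial bound for any of these methods when time windows and different charging rates occur together. The fixed route problem is commonly described as NP-hard; see [13] for a recent example. For the version studied here, our results show that hardness requires a violation of the triangle inequality, unless P = NP.

Khuller et al. [5] solve the gas station problem by an exchange argument: at each stop, the vehicle either fills up or buys just enough to reach the next one. Dorfman et al. [3] extend this approach to recuperation. Baum et al. [1] treat nonlinear charging with unrelated times and energies, where the problem is NP-hard. Closest to our work, besides [12], are Pulyassary et al. [10]. They give a polynomial algorithm for piecewise-linear charging when fastest paths also minimize energy. This essentially covers our problem without time windows, although their stated bound has degree six in the number of stations, and a fixed sequence needs a copy of each depot between every two customers.

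These shortest path results do not include time windows, and Example 1 shows that windows invalidate their charging rule. Our Lemma 1 extends the exchange argument of [5, 10] to windows. The graph in Phase 1 of our algorithm is a version of the charge-augmented network of [10]. The propagation of curves from customer to customer follows [12], and deferred updates in search trees are a standard technique.

## 3 Problem Description

A vehicle visits the *stops* $0,1,\dots,S+1$ in this order. Stops $1,\dots,S$ are customers. Stop $i$ has a finite time window $[l_i,u_i]$, with $l_0=u_0=0$. The battery capacity is $B$, and the initial state of charge (SoC) is $b_0\in[0,B]$. All data are rational.

On the *leg* from stop $i$ to stop $j=i+1$, the vehicle may visit any number of depots from a set $D$ of size $d$. For $v\in\{i\}\cup D$ and $w\in D\cup\{j\}$, driving from $v$ to $w$ takes time $c_{vw}\ge0$ and energy $e_{vw}\ge0$, where $c_{kk}=e_{kk}=0$. These values may be asymmetric and may depend on the leg. We assume that
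$$c_{vw}\le c_{vk}+c_{kw}\quad\text{and}\quad e_{vw}\le e_{vk}+e_{kw}\qquad\text{for all }k\in D. \tag{1}$$

Charging from $x$ to $x'\ge x$ at depot $k$ takes time $g_k(x')-g_k(x)$. The function $g_k:[0,B]\to\mathbb R$ is continuous, nondecreasing, and piecewise linear. It need not be convex or concave. A *piece* $p$ has a range $[\underline\beta_p,\overline\beta_p]$ and a slope $r_p\ge0$. Let $K\ge d$ be the total number of pieces. A *breakpoint* is a pair $(k,\beta)$ such that $\beta$ is an end of a piece of $g_k$. There are at most $2K$ breakpoints.

**Definition 1.** A *plan* is a sequence of *positions* $(v_s,t_s,b_s)$, $s=0,\dots,m$, that starts with $(0,0,b_0)$ and follows the legs in order. It has $b_s\ge0$ throughout, and $t_s\in[l_i,u_i]$ whenever $v_s$ is stop $i$. Move $s$, from position $s-1$ to position $s$, is one of the following:

- a *drive*, with $t_s\ge t_{s-1}+c_{v_{s-1}v_s}$ and $b_s\le b_{s-1}-e_{v_{s-1}v_s}$;
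- a *charge* on a piece $p$ of the depot $v_{s-1}=v_s$, with $\underline\beta_p\le b_{s-1}\le b_s\le\overline\beta_p$ and $t_s\ge t_{s-1}+r_p(b_s-b_{s-1})$.

The customer sequence is *feasible* if some plan ends at stop $S+1$.

A recharge across several pieces consists of several moves. The inequalities allow the vehicle to wait and to discard energy, including by a drive from a depot to itself. Discarding does not affect feasibility, because a vehicle that keeps the energy can omit a corresponding part of its later charging.

A service time is added to the arcs leaving a customer, and a setup time to the arcs entering a depot from elsewhere. Both changes preserve (1). A battery swap is a setup time together with $g_k\equiv0$.

**Observation 1.** The model of [12], whose proof also uses the triangle inequality, is a special case with $K=d$. Let $g_k(x)=x/\alpha$ for the common charging rate $\alpha$, and let energy equal travel time. Give length zero to the arcs from stop $0$ to the depots and from the depots to stop $S+1$. Finally, give each direct arc $(i,j)$ the length $\min_k(c_{ik}+c_{kj})$. This arc represents a mandatory depot visit without charging.

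## 4 Dynamic Programming Algorithm

We first describe the structure of solutions and the information kept at a stop. We then give the algorithm.

### 4.1 Preliminary Remarks

**Example 1.** On a line, let time and energy equal distance, with $B=10$ and $b_0=0$. The origin and a depot of slope 1 lie at coordinate 0. A customer with window $[0,10]$ lies at 3, a depot of slope 2 at 4, and the destination at 10.

Returning to the first depot after the customer takes at least 32 time units in total. Otherwise, charging $x$ units there leads to a total time of at least $10+x+2(10-x)$, and the deadline forces $x\le7$. The optimum is 23 and requires $x=7$. The vehicle thus leaves the first depot without a full battery and reaches the second without an empty one.

In this example, a tight time window separates the two charges. This suggests the following definition.

**Definition 2.** A position $(v,t,b)$ is *pinned* if $(v,b)$ is a breakpoint, or if $v$ is a stop and $t\in\{l_v,u_v\}$. In particular, position 0 is pinned. A plan is *normal* if, for any two charges $s<s'$, one of the positions $s,\dots,s'-1$ is pinned.

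**Lemma 1.** *For every plan there is a normal plan with the same nodes and the same final position.*

The proof is in Appendix A.

A state $(t,b)$ *dominates* $(t',b')$ if $t\le t'$ and $b\ge b'$. A state is *attainable* at a node of a leg if it is dominated by the final state of a plan ending there. We store attainable states as follows.

**Definition 3.** A *table* consists of a finite set $Y\subset\mathbb R$ of *keys*. Each key $y$ has a time $\theta(y)$ and, for each piece $p$, an intercept $\varphi_p(y)$. These values may be $+\infty$. Let $b^+$ be the smallest key that is at least $b$. The *curve* of the table is
$$f(b)=\min\Big\{\min_{y\in Y,\;y\ge b}\theta(y),\ \min_p\big(\varphi_p(b^+)+r_pb\big)\Big\}, \tag{2}$$
with $f(b)=\infty$ if $b^+$ does not exist. The table is *exact* at stop $i$ if its keys are nonnegative and the following conditions hold.

- **(E1)** A state $(t,b)$ with $b\ge0$ is attainable at $i$ if and only if $t\ge f(b)$.
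- **(E2)** If a plan ends at $i$ in state $(t,b)$ and has no charge after its last pinned position, then some key $y\ge b$ has $\theta(y)\le t$.

Condition (E1) makes $f$ a time-battery curve, written as a function of the SoC. By (E2) and Lemma 1, only the keys are needed as starting states for a charge that precedes the next pinned position.

To *insert* a new key $y$, we set $\theta(y)=\infty$ and copy the intercepts of the next larger key, or set them to $\infty$ if there is none. This leaves $f$ unchanged. Inserting an existing key has no effect. To *lower* a variable to a value means to replace it by the minimum of the two. We write $\eta_p(y)=\theta(y)-r_py$, and an empty minimum is $\infty$.

### 4.2 Dynamic Program for a Given Customer Sequence

**Algorithm 1: Evaluation of a sequence.** Start with the single key $b_0$, with $\theta(b_0)=0$ and infinite intercepts. Apply Algorithm 2 to each leg in turn. If a call fails, return *infeasible*. Otherwise, return *feasible* and the value $f(0)$ of the last table.

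**Algorithm 2: Extension from stop $i$ to stop $j=i+1$.** The input is a table with curve $f$.

*Phase 1: Depots.* For each depot $k$, let
$$X_k=[0,B]\cap\{\beta-e_{hk},\ \beta+e_{kh}:(h,\beta)\text{ a breakpoint}\}.$$
Build a graph on the vertices $(k,x)$, $x\in X_k$, with the following arcs:

- for consecutive $x<x'$ in $X_k$, an arc $(k,x)\to(k,x')$ of length $g_k(x')-g_k(x)$ and a reverse arc of length 0;
- for each breakpoint $(h,\beta)$ and depot $k$, an arc $(h,\beta)\to(k,\beta-e_{hk})$ of length $c_{hk}$ and an arc $(k,\beta+e_{kh})\to(h,\beta)$ of length $c_{kh}$, whenever these vertices exist.

All labels start at $\infty$. Lower the label of each breakpoint $(k,\beta)$ to
$$c_{ik}+f(\beta+e_{ik}). \tag{3}$$
For each vertex $(k,x)$ with $x>0$, take the piece $p$ of $k$ with $\underline\beta_p<x\le\overline\beta_p$, and lower the label to
$$c_{ik}+r_p(x+e_{ik})+\min\{\eta_p(y):y\in Y,\ \underline\beta_p\le y-e_{ik}<x\}. \tag{4}$$
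Run Dijkstra's algorithm from these labels, and call the result $T(k,x)$.

*Phase 2: Arrival at $j$.*

(a) Subtract $e_{ij}$ from all keys, add $c_{ij}$ to all times, and add $c_{ij}+r_pe_{ij}$ to all intercepts $\varphi_p$.

(b) Insert the key $\beta-e_{hj}$ for each breakpoint $(h,\beta)$.

(c) For each piece $p$, with depot $k$, let
$$I_p=[\underline\beta_p+e_{ik}-e_{ij},\ \overline\beta_p-e_{kj}],\qquad \omega_p=c_{ik}+c_{kj}-c_{ij}+r_p(e_{ik}+e_{kj}-e_{ij}).$$
For each key $y\in I_p$, lower $\varphi_p(y)$ to $\omega_p+\min\{\eta_p(z):z\in Y\cap I_p,\ z<y\}$.

(d) For each breakpoint $(h,\beta)$, lower $\theta(\beta-e_{hj})$ to $T(h,\beta)+c_{hj}$. Then consider each piece $p$, with depot $k$, such that $\beta-e_{hk}\ge\underline\beta_p$. For each key $y\in(\beta-e_{hj},\ \overline\beta_p-e_{kj}]$, lower $\varphi_p(y)$ to
$$T(h,\beta)+c_{hk}+c_{kj}+r_p(e_{hk}+e_{kj}-\beta).$$

(e) Delete the negative keys. Let $G$ be the resulting curve on $[0,\infty)$.

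*Phase 3: Time window of $j$.*

(a) If $G(0)>u_j$, fail.

(b) Insert $y_u=\max\{b\ge0:G(b)\le u_j\}$, lower $\theta(y_u)$ to $u_j$, and delete all larger keys.

(c) If $G(0)\le l_j$, insert $y_l=\max\{b\ge0:G(b)\le l_j\}$, set $\theta(y_l)=l_j$ and all $\varphi_p(y_l)=\infty$, and delete all smaller keys.

**Lemma 2.** *Assume (1), and let the input table be exact at $i$. If Algorithm 2 fails, no plan reaches $j$. Otherwise, its output is exact at $j$.*

Each leg adds at most $2K+2$ keys. Phase 2 can change the values of all keys, but these changes need not be carried out individually. This gives our main result.

**Theorem 1.** *In the model of Section 3, with the triangle inequalities (1), Algorithm 1 decides whether the customer sequence is feasible. If so, it returns the earliest time at which a plan ends at stop $S+1$, and such a plan can be recovered. The whole computation takes $O(SK^2\log(SK))$ arithmetic operations and comparisons on numbers of polynomial encoding length. The time-battery curve at each stop has $O(SK^2)$ linear parts.*

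Lemma 2 and Theorem 1 are proved in Appendix B. For linear charging at depot-dependent rates, the bound is $O(Sd^2\log(Sd))$. In the special case of Observation 1, the bound of [12] remains better by the logarithmic factor. Algorithm 2 uses no information about later customers, so it can also serve as the extension step of a labeling algorithm.

## 5 Speed Optimization and Lower Bounds

Suppose that each arc has a finite list of nonnegative (time, energy) pairs, which may be mixed. Let $Q_{vw}$ be their convex hull plus $\mathbb R^2_{\ge0}$, and let $Q_{kk}=\mathbb R^2_{\ge0}$. A drive from $v$ to $w$ must now satisfy $(t_s-t_{s-1},\,b_{s-1}-b_s)\in Q_{vw}$. The analogue of (1) is
$$Q_{vk}+Q_{kw}\subseteq Q_{vw}\qquad\text{for all }k\in D. \tag{5}$$

For example, let distances $\delta_{vw}$ satisfy the triangle inequality, and let each speed level have a given time and energy per unit distance. If the vehicle can switch levels anywhere, then $Q_{vw}=\delta_{vw}L+\mathbb R^2_{\ge0}$, where $L\subset\mathbb R^2_{\ge0}$ is the convex hull of the levels. Hence (5) holds.

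**Theorem 2.** *With mixable (time, energy) pairs satisfying (5), feasibility of a customer sequence can be decided in polynomial time.*

The proof is in Appendix C. We do not claim the running time of Theorem 1 for this extension. The usual reduction from Partition to constrained shortest paths shows that the assumptions cannot simply be dropped.

**Proposition 1.** *The problem of Section 3 is NP-hard if either inequality in (1) is omitted, even for one depot with linear charging. The problem with metric distances and two speed levels is NP-hard if each arc must be driven at a single level.*

When $S$ and $d$ are comparable and $K=O(d)$, Theorem 1 gives a cubic bound up to a logarithm. A smaller exponent would yield a truly subcubic algorithm for all-pairs shortest paths, even in the original model.

**Proposition 2.** *Suppose that, for some $\varepsilon>0$, the special case of Observation 1 with $S,d\le n$ and integer data at most $M$ can be decided in time $O(n^{3-\varepsilon}\operatorname{polylog}M)$. Then, for some $\varepsilon'>0$, all-pairs shortest paths with $n$ vertices, integer weights in $[-M,M]$, and no negative cycles can be computed in time $O(n^{3-\varepsilon'}\operatorname{polylog}M)$.*

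Both propositions are proved in Appendix D.

## 6 Conclusion

Polynomial solvability for a fixed customer sequence does not depend on a common charging rate, linear charging, proportional consumption, or mandatory depot visits. For piecewise-linear charging and nonnegative consumption, the two triangle inequalities suffice, and the running time is nearly linear in the number of customers. Freely switchable speed levels preserve polynomial solvability under (5).

We have not tested the algorithm computationally. Its performance within branch-and-price remains to be studied, as do recuperation and a nearly linear algorithm for speed optimization.

## Appendix A: Proof of Lemma 1

Fix the nodes of the plan, the type of each move, the piece of each charge, and the first and last positions. The possible values of the remaining $(t_s,b_s)$ form a nonempty polytope, since $0\le t_s\le t_m$ and $0\le b_s\le B$. For a charge $s$, let $x_s=b_s-b_{s-1}$ be its amount and $\rho_s$ its slope. Choose a point that minimizes $\sum\rho_sx_s$ and, subject to this, minimizes $\sum s\,x_s$.

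Suppose that $s<s'$ are consecutive charges of positive amount and that none of the positions $s,\dots,s'-1$ is pinned. Replace
$$(t_q,b_q)\quad\text{by}\quad(t_q+\rho_s\varepsilon,\ b_q+\varepsilon)\qquad\text{for }s\le q<s'.$$
At these positions, all time window constraints and all bounds of piece ranges are strict. Moreover, $b_q\ge b_{s'-1}>0$, because SoC 0 is a breakpoint at every depot. These constraints therefore remain valid for small $|\varepsilon|$, and $x_s$ and $x_{s'}$ stay positive.

The moves strictly between $s$ and $s'$ keep their time and SoC differences. Move $s$ gains $\varepsilon$ in amount and $\rho_s\varepsilon$ in duration, so it remains valid. Move $s'$ loses the same quantities, so it remains valid if $(\rho_s-\rho_{s'})\varepsilon\le0$.

Take $\varepsilon>0$ if $\rho_s\le\rho_{s'}$, and $\varepsilon<0$ otherwise. If the slopes differ, the first objective decreases. If they are equal, the first objective is unchanged and the second decreases. Both cases contradict our choice. Replacing each charge of amount zero by a drive from the depot to itself now gives a normal plan. ∎

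The proof uses neither (1) nor the time window of the last position. It also applies when each drive has its own time and energy.

## Appendix B: Proof of Lemma 2 and Theorem 1

We consider one leg from $i$ to $j$, with an exact table at $i$ and its curve $f$. In Claims 1 to 4, the time window of $j$ is ignored. By (1), a sequence of drives within the leg takes at least the time and energy of the arc joining its ends.

A *source* is a triple $\sigma=(v,t_\sigma,b_\sigma)$ with finite time. It is either $(i,\theta(y),y)$ for a key of the input table, or $(h,T(h,\beta),\beta)$ for a breakpoint. For $w\in D\cup\{j\}$ and $b\ge0$, we define two kinds of *trips* from $\sigma$ to $(w,b)$.

- The *direct trip* is available if $b\le b_\sigma-e_{vw}$. It arrives at time $t_\sigma+c_{vw}$.
- The *trip via piece $p$*, at depot $k$, is available if
$$b_\sigma-e_{vk}\ge\underline\beta_p\quad\text{and}\quad b_\sigma-e_{vw}<b\le\overline\beta_p-e_{kw}. \tag{6}$$
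It arrives at time
$$t_\sigma+c_{vk}+c_{kw}+r_p(b+e_{kw}-b_\sigma+e_{vk}). \tag{7}$$

Conditions (1) and (6) imply
$$\underline\beta_p\le b_\sigma-e_{vk}<b+e_{kw}\le\overline\beta_p. \tag{8}$$

**Claim 1.** *If $T(k,x)$ is finite, then $(T(k,x),x)$ is attainable at $k$. Every available trip ends in an attainable state.*

*Proof.* Sources at $i$ are attainable by (E1), since $\theta(y)\ge f(y)$. Label (3) corresponds to a drive from an attainable state at $i$. Label (4) corresponds to a drive from a source at $i$, followed by a charge within piece $p$. Each arc of the graph is a valid move. This proves the first statement, so all sources are attainable. A direct trip is a valid drive. By (8), a trip via $p$ consists of a valid drive, charge, and drive. ∎

**Claim 2.** *Let a plan end at $w\in D\cup\{j\}$ in state $(t,b)$. Let $q$ be its last pinned position before the final position, and suppose that at most one charge follows $q$. If $q=(h,t',\beta)$ lies at a depot of the present leg, suppose also that $T(h,\beta)\le t'$. Then*

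*(i) $c_{iw}+f(b+e_{iw})\le t$, or*

*(ii) some available trip to $(w,b)$ arrives by time $t$.*

*If no charge follows $q$, then (ii) holds with a direct trip.*

*Proof.* If a charge follows $q$ and precedes stop $i$, the plan has no charge in the present leg. Then (i) follows from (E1) and (1).

Otherwise, consider the part of the plan that starts at the later of $q$ and stop $i$. Its first state is dominated by a source $\sigma$ at the same node $v$. This follows from (E2) if $v=i$, and from the hypothesis if $v$ is a depot. By (1), $t\ge t_\sigma+c_{vw}$. If $b\le b_\sigma-e_{vw}$, the direct trip therefore proves (ii). This inequality always holds if there is no charge.

It remains to treat $b>b_\sigma-e_{vw}$. There is then exactly one charge, say from $x$ to $x'$ on piece $p$ at depot $k$. By (1),
$$\underline\beta_p\le x\le b_\sigma-e_{vk},\qquad b+e_{kw}\le x'\le\overline\beta_p,$$
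and $t\ge t_\sigma+c_{vk}+r_p(x'-x)+c_{kw}$. Thus (6) holds, and (7) is at most $t$. ∎

**Claim 3.** *If $(w,\beta)$ is a breakpoint and $(t,\beta)$ is attainable at $w$ in the present leg, then $T(w,\beta)\le t$.*

*Proof.* By waiting and discarding, we obtain a plan ending in $(w,t,\beta)$. By Lemma 1, we may take it to be normal. We prove the inequality for each of its pinned positions at depots of this leg, in order. By induction, Claim 2 applies to the prefix ending at the current position, which we again denote by $(w,t,\beta)$.

Label (3) covers case (i) and all direct trips from sources at $i$. A direct trip from a breakpoint $(h,\beta')$ is represented by the arc to $(w,\beta'-e_{hw})$, followed by arcs of length zero.

For a trip via piece $p$ at depot $k$, put $x=b_\sigma-e_{vk}$ and $x'=\beta+e_{kw}$. By (8), we have $\underline\beta_p\le x<x'\le\overline\beta_p$, so $x'\in X_k$. We claim that
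$$T(k,x')\le t_\sigma+c_{vk}+r_p(x'-x).$$
If $v=i$, this follows from label (4). Otherwise, $x\in X_k$, and it follows from the arc into $(k,x)$ and the charging arcs up to $(k,x')$. The arc from $(k,x')$ to $(w,\beta)$ now shows that $T(w,\beta)$ is at most (7). ∎

**Claim 4.** *With the window of $j$ ignored, a state $(t,b)$ with $b\ge0$ is attainable at $j$ if and only if $t\ge G(b)$.*

*Proof.* We first show that
$$G(b)=\min\big\{c_{ij}+f(b+e_{ij}),\ \text{arrival times of available trips to }(j,b)\big\}. \tag{9}$$
Step 2(a) produces the first term, which also covers direct trips from $i$. Step 2(b) leaves the curve unchanged. The changes to $\theta$ in Step 2(d) add the direct trips from breakpoints.

For a trip via $p$, both ends of the interval $(b_\sigma-e_{vj},\ \overline\beta_p-e_{kj}]$ in (6) are keys after Step 2(b). Hence $b$ lies in this interval if and only if $b^+$ does. For sources at breakpoints, Step 2(d) thus adds exactly the values (7).

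For a source at $i$, let $z=b_\sigma-e_{ij}$ be its shifted key. Then (6) says that $z,b^+\in I_p$ and $z<b^+$, and (7) equals $\omega_p+\eta_p(z)+r_pb$. Step 2(c) adds exactly these values, because the new keys still have infinite time at that point. Step 2(e) has no effect for $b\ge0$. This proves (9).

Each finite term in (9) is attainable by (E1) and Claim 1. Conversely, an attainable state is the final state of a plan, since the last drive may include waiting and discarding. Lemma 1 and Claims 2 and 3 then give $G(b)\le t$. ∎

In particular, $G$ is nondecreasing.

**Claim 5.** *If $G(0)\le\lambda$, then $\max\{b\ge0:G(b)\le\lambda\}$ exists. If no key $y$ has $G(y)>\lambda$, it is the largest key. Otherwise, let $y$ be the smallest such key and $y^-$ its predecessor, or $0$ if there is none. The maximum is then the largest of $y^-$ and the numbers $(\lambda-\varphi_p(y))/r_p$ with $r_p>0$.*

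*Proof.* The first case holds because $G=\infty$ beyond the largest key. In the second case, $G(y^-)\le\lambda$. On $(y^-,y]$, formula (2) is the minimum of a constant and the functions $\varphi_p(y)+r_pb$. All of them exceed $\lambda$ at $b=y$. Only those with positive slope can be at most $\lambda$ elsewhere in the interval, and solving for $b$ gives the formula. ∎

*Proof of Lemma 2.* By Claim 4, a state $(t,b)$ is attainable at $j$ with its window if and only if
$$G(b)\le u_j\quad\text{and}\quad t\ge\max\{l_j,G(b)\}.$$
Thus the algorithm fails exactly when no plan reaches $j$.

A key $y$ deleted in Step 3(b) has $\theta(y)\ge G(y)>u_j$. It does not determine the curve on $[0,y_u]$, where $G\le u_j$. Lowering $\theta(y_u)$ to $u_j$ does not change the curve there either. After this step, the curve equals $G$ on $[0,y_u]$ and is infinite beyond. If Step 3(c) applies, all keys above $y_l$ have time greater than $l_j$. The step therefore sets the curve to $l_j$ on $[0,y_l]$ and changes nothing above $y_l$. This proves (E1).

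For (E2), let a plan end at $j$ in state $(t,b)$ with no charge after its last pinned position. If $t=u_j$, the key $y_u$ is as required. If $t=l_j$, the key $y_l$ is. Otherwise, the final position is not pinned, and Claims 2 and 3 give a direct trip that arrives by time $t$. After Phase 2, there is thus a key $y\ge b$ with $\theta(y)\le t$. Since $G(y)\le u_j$, this key survives Step 3(b). Either it is untouched by Step 3(c), or $y\le y_l$ and the key $y_l$ can take its place. ∎

It remains to implement the table. The total number of keys ever inserted is at most $N=1+(S+1)(2K+2)$.

**Claim 6.** *For a fixed piece $p$, each of the following operations can be performed in time $O(\log N)$:*

1. *find, read, overwrite, insert, or delete a key with its values $\eta_p$ and $\varphi_p$;*
2. *find the minimum of $\eta_p$ over an interval;*
3. *given an interval $I$ and $\omega,\gamma\in\mathbb R\cup\{\infty\}$, lower $\varphi_p(y)$ for all keys $y\in I$ to*
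$$\min\big\{\gamma,\ \omega+\min\{\eta_p(z):z\in Y\cap I,\ z<y\}\big\}.$$

*Proof.* Store the keys in the leaves of an AVL tree. Each node $\nu$ holds the minimum $\mu(\nu)$ of $\eta_p$ in its subtree. It also holds a pending pair $(\omega,\gamma)$, initially $(\infty,\infty)$. This pair means that operation 3 is still to be applied to the keys of the subtree. These operations only take minima and do not change $\eta_p$. They therefore commute, and two pairs at the same node merge by componentwise minimum.

To *clear* a node, merge $(\omega,\gamma)$ into its left child $\nu'$ and
$$\big(\omega,\ \min\{\gamma,\omega+\mu(\nu')\}\big)$$
into its right child. Then reset its own pair. At a leaf, lower $\varphi_p$ to $\gamma$ instead. Clearing takes constant time and preserves all represented values.

For operation 1, clear the search path from the root down, and clear the nodes involved in each rotation before rotating. No node with a pending operation then has its leaf set or its values $\eta_p$ changed. The minima $\mu$ are updated along the path and at the rotated nodes.

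An interval splits into $O(\log N)$ subtrees $\nu_1,\nu_2,\dots$, ordered from left to right. This gives operation 2. For operation 3, merge the pair
$$\big(\omega,\ \min\{\gamma,\omega+\min_{a'<a}\mu(\nu_{a'})\}\big)$$
into each $\nu_a$, using a running minimum. ∎

*Proof of Theorem 1.* The initial table is exact at stop 0, so correctness follows from Lemma 2. Between successive keys, (2) is a minimum of at most $K+1$ affine functions. Each curve therefore has $O(NK)=O(SK^2)$ linear parts.

*Running time.* Keep one tree for each piece, and one more with slope zero for minima of $\theta$. Evaluating $f$, inserting or deleting a key, and changing a time each cost $O(K\log N)$.

For Step 2(a), let $C$ and $E$ be the accumulated time and energy of the direct arcs. We store $y+E$ in place of $y$, and subtract $C+r_pE$ from both $\eta_p$ and $\varphi_p$. The step then changes only $C$ and $E$.

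Phase 1 needs at most $2K$ evaluations of $f$ and $O(dK)$ interval minima. Its graph has $O(dK)$ vertices and arcs. Steps 2(b) to 2(d) need $O(K)$ insertions and time changes, and $O(K^2)$ applications of operation 3. Together, these cost $O(K^2\log N)$ per leg.

In Phase 3, we locate the key of Claim 5 by scanning downward for $u_j$ and upward for $l_j$. Each scanned key costs $O(K\log N)$. All but a constant number of the scanned keys are then deleted. Over the whole run, the scans and all deletions therefore cost $O(NK\log N)$. The total is $O(SK^2\log(SK))$.

*Recovering a plan.* Record all changes to the trees and keep the shortest path forests of Phase 1. Process the legs backward, starting with target SoC 0, and undo the changes of each leg. For the current target $b$, a minimizing term of (9) can be found with one evaluation of $f$, $K$ interval minima, and $O(K^2)$ trips from breakpoints. If the term starts at a breakpoint, follow the forest back to a label (3) or (4). This gives the moves of the leg and an attainable state at stop $i$, whose SoC is the next target. Waiting until $l_j$ is added where needed. The running time stays within the same bound.

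*Encoding length.* Let $R$ be the product of the denominators of all input numbers, including the slopes, and the numerators of the nonzero slopes. Within a leg, each number arises from earlier numbers and input data by sums, differences, comparisons, and a bounded number of nested multiplications or divisions by slopes. All denominators therefore divide $R^{O(S)}$. After each leg, the keys lie in $[0,B]$. Each finite time or intercept is a signed sum of polynomially many terms, each of them an input time or a slope multiplied by an SoC or energy value. The numerators thus have polynomial length as well. ∎

## Appendix C: Proof of Theorem 2

Lemma 1 remains valid: fix the pair from $Q_{vw}$ used by each drive and apply Appendix A.

A *pin* is a breakpoint in a particular leg, or a stop together with an end of its window. There are $P=O(SK)$ pins. A pin fixes one coordinate of the state, and its *label* is the best state found so far with that coordinate. Thus we minimize time at a breakpoint and maximize the SoC at a stop. Initially, only the origin has a label.

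A *link* from one pin to another specifies either no charge, or one piece in one leg between them. Its route visits the intermediate stops and the chosen depot in order, using a single drive between successive nodes. Drives from a depot to itself are allowed. There are $O(P^2SK)$ links. Given the label of the first pin, the best state at the second pin along this route is the optimum of a linear program. Its variables are the states along the route and the mixing coefficients of the drives. The program is bounded because times are nonnegative and the SoC is at most $B$.

Perform $P$ rounds. In each round, solve these programs for all links using the labels of the preceding round, and keep the best label at each pin. Every label is the final state of a plan. We claim that the pin $(S+1,u_{S+1})$ receives a label whenever the sequence is feasible.

Take a normal plan ending at stop $S+1$ at time $u_{S+1}$, and list its distinct pins in order of first occurrence. Only a breakpoint can occur repeatedly, and its first occurrence dominates the later ones. We show by induction that after $a$ rounds, the labels of the first $a+1$ pins dominate all their occurrences.

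Consider the first occurrence of the next pin. The preceding pinned position belongs to an earlier pin, and at most one charge lies between the two. By (5), successive drives through depots can be merged. This part of the plan therefore gives a feasible solution for a link. The solution remains feasible when its first state is replaced by a dominating label, because its first move is a drive. This completes the induction and proves the claim.

Finally, each linear program contains only one number that is not input data. This is the free coordinate $\lambda$ of the first label, which occurs on the right-hand side. By Cramer's rule at an optimal vertex, the new value is $\xi\lambda+\zeta$, where the encoding lengths of $\xi$ and $\zeta$ are polynomial in the input alone. The lengths of the labels thus grow by at most an additive polynomial per round. Since linear programming is polynomial, so is the algorithm. ∎

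## Appendix D: Proof of Propositions 1 and 2

*Proof of Proposition 1.* Let positive integers $a_1,\dots,a_n$ with sum $2A$ be an instance of Partition. Use $n$ legs, one depot of slope 2, $B=b_0=A$, and windows $[0,A]$ at all stops after the origin. In leg $i$, the direct arc has (time, energy) equal to $(a_i,0)$. The arc to the depot has $(0,a_i)$, and the arc from the depot has $(0,0)$. Only the time inequality in (1) fails.

Let $W$ be the sum of the $a_i$ over the legs that consume energy. The plan takes at least
$$2A-W+2\max\{0,W-A\}$$
time units, which is at most $A$ only if $W=A$. Conversely, if $W=A$, the plan is feasible without charging. Exchanging the pairs $(a_i,0)$ and $(0,a_i)$ gives the same reduction with only the energy inequality failing.

For speed levels, place the stops on a line at successive distances $a_i$, and put the depot out of range. Use the levels $(1,2)$ and $(2,1)$, with $B=b_0=3A$ and windows $[0,3A]$. Driving a total distance $W$ at the first level takes time $4A-W$ and energy $2A+W$. Feasibility again means $W=A$. ∎

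*Proof of Proposition 2.* Vassilevska Williams and Williams [14] prove the following for graphs with $n$ vertices and integer weights in $[-M,M]$. If a triangle of negative weight can be detected in time $O(n^{3-\varepsilon}\operatorname{polylog}M)$ for some $\varepsilon>0$, then all-pairs shortest paths has an algorithm of the same form.

By taking three copies of the vertex set and giving missing edges a large weight, we may assume that the graph is complete tripartite. Let its parts be $I,U,V$, and let its weights $\lambda$ lie in $[-M,M]$, after increasing $M$ by a constant factor. Add a vertex $k_0$ to $U$ and a vertex $h_0$ to $V$. Give weight 0 to the edge $k_0h_0$ and to the edges joining these two vertices to $I$. Give weight $M$ to the other new edges. Then
$$m_i=\min_{k\in U,\,h\in V}\big(\lambda(i,k)+\lambda(k,h)+\lambda(i,h)\big)\le0,$$
and the original graph has a negative triangle if and only if $\sum_i m_i\le-1$.

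The depots are $U\cup V$. For each $i\in I$, create a customer $x_i$ on the side of $U$ and a customer $y_i$ on the side of $V$. For $k\in U$ and $h\in V$, set
$$c_{x_ik}=3M+\lambda(i,k),\qquad c_{kh}=7M+\lambda(k,h),\qquad c_{y_ih}=3M+\lambda(i,h).$$
All other distances between distinct nodes are $3M$ within a side and $7M$ across. Distances lie in $[2M,4M]$ within a side and in $[6M,8M]$ across, so they form a metric. Take $B=b_0=8M$, $\alpha=1$, zero service times, and the sequence
$$x_1,y_1,y_2,x_2,x_3,y_3,\dots$$

No solution uses an edge between a customer and a depot on the other side, since $7M+2M>B$. The shortest permitted connection between $x_i$ and $y_i$ therefore has length $13M+m_i$. Every other shortest connection, including the first and the last, uses one depot on the customers' side and can be found in time $O(n)$. These connections can all be used together, since successive depots are then at most $8M$ apart along the route.

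Let $\Delta_0$ be the total length of these connections with every $m_i$ replaced by zero. The minimum route length is $\Delta=\Delta_0+\sum_i m_i$, and $\Delta>B$. We may assume that a route ends at the depot nearest to the last customer, at distance $c^*$. A route of length $\Lambda$ must charge at least $\Lambda-B$ units before that customer. It therefore reaches the customer no earlier than $2\Lambda-c^*-B$. On the shortest route, equality is achieved by always charging just enough to reach the next depot.

Give every customer the window $[0,\ 2(\Delta_0-1)-c^*-B]$, and give the destination a sufficiently late deadline. The sequence is feasible if and only if $\sum_i m_i\le-1$. The instance has $O(n)$ customers and depots, has data of magnitude $O(nM)$, and is constructed with $O(n^2)$ operations. ∎
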